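# Strongly Consistent Random CSP Models That Are Easy at Every Density

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao and Culberson (2007) showed that enforcing consistency in a random binary constraint satisfaction problem (CSP) guarantees exponential resolution complexity, even at a high constraint tightness. We study how far this result can be pushed.

Our main result is that no fixed level of consistency guarantees computational hardness. For every $k$ we construct a model in their framework, over a very large but fixed domain, that is strongly $k$-consistent, is NP-complete, and has exponential resolution complexity at every constant density. A deterministic complete algorithm nevertheless solves it in expected polynomial time for every number of constraints, including those at the solubility phase transition. Unless P = NP, no such example can rest on worst-case tractability: every non-trivial binary language that meets their consistency conditions in both directions is NP-complete.

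We also disprove their conjecture that $d^2-6$ is the highest tightness compatible with exponential complexity on a domain of size $d\ge3$. For non-trivial models with exponential resolution complexity at every constant density, the maximum is exactly $d^2-5$.

## 1. Introduction

Random models of constraint satisfaction problems are meant to supply hard instances, and they have repeatedly turned out to be easy for unintended reasons. Over most of their parameter range, the classical models contain variables with no usable value (Achlioptas et al., 1997). The flawless model of Gent et al. (2001) removes these, but can still contain easily refuted subproblems (Gao & Culberson, 2007). The usual safeguard is an exponential lower bound on resolution complexity (Mitchell, 2002; Molloy & Salavatipour, 2007).

Gao and Culberson (2007) obtained such a bound for their generalized flawless models, whose instances are strongly 3-consistent or weakly 4-consistent by construction. They left two questions about the reach of this approach. The first is whether their framework can produce instances that are hard for resolution but solvable in polynomial time by another method, such as Gaussian elimination. The second is how tight the constraints can be. Their strongly 3-consistent constructions forbid up to $d^2-d^{1+\log_3 2}$ pairs of values. Without their consistency conditions they reached $d^2-6$ by embedding 3-coloring, and conjectured that this is the limit.

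Chan and Molloy (2013) later characterized the models with exponential resolution complexity at every constant density. Under related conditions, lower bounds are now known for stronger hierarchies (Chan & Ng, 2025; Conneryd, Ghannane, & Pang, 2026). These results concern particular proof systems. The familiar models that are provably easy near their phase transition do not answer the first question either. Random 3-XOR-SAT (Dubois & Mandler, 2002) is hard for resolution, but it is ternary and lies in P. Random 1-in-$k$ SAT (Achlioptas et al., 2001) is NP-complete, but has short resolution refutations above its threshold. Connamacher and Molloy (2012) discuss these examples, and single out four features of the apparently hard random 3-SAT: NP-completeness, a transition at linear density, exponential resolution complexity, and constant domain and constraint sizes.

In this paper we construct a binary model that has all four features, as well as any prescribed level of strong consistency, and that is solvable in expected polynomial time at every density (Theorem 3.1). We know of no earlier binary model, consistent or not, that is hard for resolution at every constant density and provably easy throughout its phase transition. Theorem 3.5 identifies an obstacle to finding one: unless P = NP, there is no tractable consistent binary language to play the role of XOR. Our model is instead a perturbation of a graph orientation problem.

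Section 4 turns to tightness. The easy model is, up to a constant factor in the number of allowed pairs, the tightest value-symmetric model at its level of consistency. Without symmetry or consistency, five allowed pairs are necessary and sufficient for a non-trivial model to have exponential resolution complexity at every constant density. The longer proofs are in Appendix A.

## 2. Random Models for Binary CSPs

An instance has a set $V=\{1,\dots,n\}$ of variables, a fixed domain $D$ of size $d$, and $m$ binary constraints on distinct pairs of variables. These pairs form the constraint graph $G$, and we identify constraints with edges. Each constraint forbids $t$ pairs of values, its *nogoods*. We call $t$ the *tightness* and $c=m/n$ the *density*. We write $e(X)$ for the number of edges inside $X\subseteq V$, and $e(X,Y)$ for the number between disjoint sets. An event holds *w.h.p.* if its probability tends to 1 as $n\to\infty$.

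**Definition 2.1** (Gao & Culberson, 2007). *Let $\mathcal L$ be a set of relations on $D$. The model $\mathcal B^{d,t}_{n,m}[\mathcal L]$ has constraint graph $G(n,m)$. Independently for each edge, we draw $L\in\mathcal L$ uniformly, and then a uniform set of $t$ nogoods from $D^2\setminus L$.*

The left variable of a constraint may be the one with the smaller index or may be picked by a fair coin. All our results hold under both conventions.

The *language* $\Gamma$ of a model is the set of relations of allowed pairs that occur with positive probability. A language or model is *trivial* if some pair $(a,a)$ lies in every $R\in\Gamma$. For $S\subseteq D$, let $R(S)=\{b:(a,b)\in R\text{ for some }a\in S\}$.

An instance is *strongly $k$-consistent* if every consistent assignment to fewer than $k$ variables extends to any further variable. Its *resolution complexity* is the length of a shortest refutation of the following CNF encoding, and is infinite if the instance is satisfiable. The encoding has a Boolean variable $v{:}a$ for each $v\in V$ and $a\in D$, a clause $\bigvee_{a}v{:}a$ for each $v$, and a clause $\overline{u{:}a}\vee\overline{v{:}b}$ for each nogood.

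We borrow the next term from Chan and Molloy (2013).

**Definition 2.2.** *A language $\Gamma$ is $\ell$-null-constraining if $R_1\circ\dots\circ R_\ell=D^2$ for all $R_1,\dots,R_\ell\in\Gamma\cup\Gamma^{-1}$. It is null-constraining if this holds for some $\ell$.*

In such a language every relation is *subdirect*, meaning that both its projections equal $D$. Hence all longer compositions also equal $D^2$.

The generalized flawless models use sets $\mathcal L$ that are *SC-inducing* (all compositions of two members equal $D^2$) or *WC-inducing* (all compositions of three members equal $D^2$, and every value has two supports in every member). A path may traverse a constraint in either direction. So, as consistency of the instances requires, we read these conditions as applying to $\mathcal L\cup\mathcal L^{-1}$. The resulting languages are 2- and 3-null-constraining, respectively.

We use the following form of the known lower bounds (Mitchell, 2002; Molloy & Salavatipour, 2007; Gao & Culberson, 2007; Chan & Molloy, 2013).

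**Theorem 2.1.** *Suppose that the language of a model is null-constraining, and that every instance over it whose constraint graph is a cycle is satisfiable. Then at every constant density the resolution complexity is w.h.p. $2^{\Omega(n)}$.*

*Proof.* A proof is included in Appendix A.1. □

## 3. Consistency Without Hardness

**Definition 3.1 (Port Model $\mathcal P^{k,q}_{n,m}$).** *Let $2\le k<q$, and let $D$ be the set of $k$-element subsets of $\{1,\dots,q\}$. Let $\mathcal L$ consist of the relations*
$$L_{ij}=\{(a,b)\in D^2:\ i\in a\ \text{ or }\ j\in b\},\qquad 1\le i,j\le q .$$
*The port model is $\mathcal B^{d,t}_{n,m}[\mathcal L]$ with the largest possible tightness, $t=(1-k/q)^2d^2$. Its language is therefore $\mathcal L$.*

We think of each variable as having $q$ *ports*, of which it may open at most $k$. A constraint uses one random port at each of its ends. It is satisfied, or *covered*, when at least one of the two is open.

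A variable can cover any $k$ of its constraints by itself. Hence $\mathcal L$ is SC-inducing and every instance is strongly $(k+1)$-consistent. The model is non-trivial, since $(a,a)\notin L_{ii}$ when $i\notin a$.

**Theorem 3.1.** *Fix integers $k\ge10^6$ and $q\ge \mathrm e^{20k}$. The strongly $(k+1)$-consistent model $\mathcal P^{k,q}_{n,m}$ has the following properties.*

1. *At every constant density, its resolution complexity is w.h.p. $2^{\Omega(n)}$.*
2. *Satisfiability of the instances that it can generate is NP-complete.*
3. *It is w.h.p. satisfiable if $m\le0.98kn$, and w.h.p. unsatisfiable if $m\ge(k+1)n$.*
4. *There is a deterministic algorithm that, on every instance, finds a solution or correctly reports that none exists. Its expected running time is $O(n^{C})$, uniformly over $0\le m\le\binom n2$, where $C$ is an absolute constant.*

*Proof.* Part 1 follows from Theorem 2.1, because a 2-null-constraining language satisfies every cycle. Part 2 follows from Theorem 3.5. The algorithm is given and proved correct in Section 3.1. Its running time and part 3 are established in Appendix A.2. □

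We first describe the idea. Call a port *shared* if two or more constraints use it. Without shared ports, a solution amounts to assigning each edge to one of its ends, with at most $k$ edges per variable. This is the $k$-orientability problem, which is solved by bipartite matching and is well understood on random graphs (Cain, Sanders, & Wormald, 2007; Fernholz & Ramachandran, 2007).

Shared ports make the problem NP-complete. There are linearly many of them, so at the phase transition we can neither ignore them nor enumerate their states. However, they lie in small clusters. The rest of the graph is so well connected that it can cover whatever the clusters leave uncovered, as long as its total capacity is not exceeded. The clusters thus interact only through one integer, and each can be optimized separately.

Splitting a random instance into a well-behaved core and small components goes back at least to Alon and Kahale (1997). Paying for rare failures by exhaustive search is the method of Dyer and Frieze (1989).

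### 3.1 The Algorithm

Let $\sigma(v)$ be the number of shared ports at $v$, and let $\sigma(K)=\sum_{v\in K}\sigma(v)$. We need two subroutines.

**Lemma 3.2.** *Given $K\subseteq V$, in time $2^{\sigma(K)}n^{O(1)}$ we can decide whether some assignment to $K$ covers all edges inside $K$. If so, we can find one that also covers the largest possible number of edges leaving $K$.*

*Proof.* Try every choice of the open shared ports in $K$, with at most $k$ per variable. Each edge that is still uncovered needs an unshared port, and such a port serves no other edge. What remains is a bipartite matching problem between these edges and the unused units of capacity in $K$. First match all the inner edges, if possible. Then extend to a maximum matching by augmenting paths, which keeps the inner edges matched. Return the best result found. □

**Lemma 3.3.** *Let $A\subseteq V$, and let some edges leaving $A$ be marked as pending. For $X\subseteq A$, let $\rho(X)$ count the pending edges with an end in $X$. In polynomial time we can do one of the following:*

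1. *assign every inner edge of $A$ and every pending edge to one of its ends in $A$, with at most $k$ edges per variable; or*
2. *find $X\subseteq A$ with $e(X)+\rho(X)>k|X|$.*

*Proof.* Match these edges to $k$ copies of each variable of $A$. If this fails, the matching algorithm returns a set of edges violating Hall's condition. Let $X$ be the set of their ends in $A$. □

We call the density *low* if $c\le0.98k$, *middle* if $0.98k<c<k+1$, and *high* if $c\ge k+1$.

**High density.** Greedily find a maximal family of constraints no two of which use a common port. If it has more than $kn$ members, report that the instance is unsatisfiable. Otherwise apply Lemma 3.2 with $K=V$.

**Low and middle density.** At low density put $B_0=\emptyset$ and $\theta=1$. At middle density put
$$B_0=\{v:\ \sigma(v)>0\ \text{ or }\ \deg v<1.9k\},\qquad\theta=0.9 .$$
Start with $B=B_0$ and repeat the following steps, where $A=V\setminus B$.

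1. Apply Lemma 3.2 to each component of $G[B]$. If one has no solution, report that the instance is unsatisfiable. Otherwise mark as pending the edges from $B$ to $A$ that are left uncovered.
2. At middle density only: if $e(A)+\rho(A)>k|A|$, report that the instance is unsatisfiable.
3. Apply Lemma 3.3. If it assigns all the edges, open the corresponding ports and output the solution.
4. Otherwise it returns a set $X$. At low density let $Z=X$. At middle density let $Z$ be the smaller of $X$ and $A\setminus X$. Add to $B$ a component $Z'$ of $G[Z]$ that satisfies
$$e(Z')+e(Z',B)>\theta k|Z'|.\tag{3.1}$$

**Lemma 3.4.** *Step 4 can always be carried out, and the algorithm gives a correct answer after at most $n+1$ rounds. At all times, every component $K$ of $G[B]$ satisfies*
$$e(K)\ge\theta k\,|K\setminus B_0|.\tag{3.2}$$

*Proof.* The answer at high density is correct because a solution opens at most $kn$ ports. The answers in steps 1 and 3 are plainly correct.

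For step 2, consider any solution. Every edge leaving a component of $G[B]$ ends in $A$, and step 1 is optimal on each component. So the solution covers at least $e(A)+\rho(A)$ edges by ports in $A$. These ports are unshared, so they cover at most $k|A|$ edges. Hence step 2 never rejects a satisfiable instance.

Both sides of (3.1) are additive over the components of $G[Z]$, so for step 4 it suffices to prove (3.1) for $Z$ itself. It holds for $X$ because $\rho(X)\le e(X,B)$. At middle density, let $Y=A\setminus X$. Since step 2 was passed and $\rho(X)\le\rho(A)$,
$$k|Y|>e(A)-e(X)=\sum_{v\in Y}\deg v-e(Y)-e(Y,B).$$
Every degree in $A$ is at least $1.9k$, so (3.1) holds for $Y$ as well. Thus $B$ grows in every round that does not end the algorithm.

Finally, (3.2) holds at the start. When $Z'$ is added, it merges with the components adjacent to it. The merged component gains all the edges counted on the left of (3.1), so (3.2) is preserved. □

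By (3.2), a component either has many variables in $B_0$ or has many edges. Appendix A.2 shows that both events are unlikely enough to pay for the cost $2^{\sigma(K)}$.

### 3.2 Worst-Case Complexity

One might hope for a simpler example built from linear equations. The next result shows that, unless P = NP, no polynomial-time method solves all the instances of a non-trivial generalized flawless model.

**Theorem 3.5.** *If $\Gamma$ is a non-trivial null-constraining binary language on a finite domain, then $\mathrm{CSP}(\Gamma)$ is NP-complete, even on instances with a simple constraint graph.*

*Proof.* See Appendix A.3. □

For a single relation, this follows from the theorem of Barto, Kozik, and Niven (2009) on digraphs without sources or sinks. Our proof adapts the absorption method of Barto and Kozik (2012) to several relations at once.

## 4. The Limits of Tightness

### 4.1 Symmetric Consistent Models

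Call a model *value-symmetric* if there is a transitive group $H$ of permutations of $D$ such that $\Gamma$ is closed under relabeling either side of a relation by an element of $H$. Gao and Culberson's constructions with arbitrary bijections, or with all bijections respecting a partition into equal blocks, are of this kind. So is the port model, with $H$ induced by the permutations of the ports.

**Theorem 4.1.** *Let $k\ge2$. If a model is value-symmetric and all instances over its language are strongly $(k+1)$-consistent, then $t\le d^2-d^{2-1/k}$. For every $q>k$, the port model has $t\ge d^2-2\mathrm e\,d^{2-1/k}$.*

*Proof.* We use the standard averaging argument for intersecting families. Take $R\in\Gamma$ and a value $a$ such that $S=R(\{a\})$ has size at most $(d^2-t)/d$. Consider a star with $k$ leaves, all assigned $a$, whose relations are copies of $R$ relabeled at the center by $h_1,\dots,h_k\in H$. Consistency gives $h_1S\cap\dots\cap h_kS\ne\emptyset$. For independent uniform $h_i$, this intersection has expected size $d(|S|/d)^k$. Hence $|S|\ge d^{1-1/k}$.

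For the port model, $d^2-t\le2kd^2/q$ and $d\le(\mathrm eq/k)^k$. □

At $k=2$ this improves the $d^{1+\log_32}$ allowed pairs of the recursive strongly 3-consistent construction to $O(d^{3/2})$, which is optimal under value symmetry. For large $k$ and $q$, the models of Theorem 3.1 are both easy and, within a constant factor, as tight as symmetry and consistency permit.

### 4.2 Five Allowed Pairs

**Theorem 4.2.** *Let $d\ge3$.*

1. *There is a non-trivial model with $t=d^2-5$ whose resolution complexity is w.h.p. $2^{\Omega(n)}$ at every constant density.*
2. *Every non-trivial model with $t\ge d^2-4$ has, at every sufficiently large constant density, a resolution refutation of length $O(n^2)$ w.h.p.*

*Proof.* For part 1, let $\mathcal L=\{R\}$, where
$$R=\{(1,2),(2,1),(2,3),(3,2),(3,1)\}.$$
This is the 3-coloring relation with one pair removed, a digraph familiar from the work of Bang-Jensen, Hell, and MacGillivray (1988). We may assume $d=3$, since setting the Boolean variables of all other values to false does not lengthen a refutation. The images of the proper non-empty subsets of $D$ are as follows.

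| $S$ | $\{1\}$ | $\{3\}$ | $\{2\}$ | $\{1,3\}$ | $\{1,2\}$ | $\{2,3\}$ |
|---|---|---|---|---|---|---|
| $R(S)$ | $\{2\}$ | $\{1,2\}$ | $\{1,3\}$ | $\{1,2\}$ | $D$ | $D$ |
| $R^{-1}(S)$ | $\{2,3\}$ | $\{2\}$ | $\{1,3\}$ | $\{2,3\}$ | $D$ | $D$ |

Any four steps lead to $D$. So the language is 4-null-constraining, and every cycle of length at least 4 is satisfiable. A cyclically oriented triangle is satisfied by the pairs $(1,2),(2,3),(3,1)$, and a transitive one by $(3,2),(2,1),(3,1)$. Theorem 2.1 now applies. The bound is not vacuous, because every solution is a proper 3-coloring and w.h.p. none exists for $c\ge3$.

Part 2 is a converse of the kind studied by Chan and Molloy (2013). We give a direct proof in Appendix A.4. □

## 5. Conclusions and Open Problems

Strong consistency, near-optimal tightness, NP-completeness and exponential resolution complexity can all hold in a random model that is easy at every density. In particular, Gao and Culberson's guarantee cannot be extended from resolution to arbitrary algorithms. Their tightness $d^2-6$ can be improved by exactly one.

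Our easy model is an existence result, and its domain is far too large for experiments. We do not know whether part 4 of Theorem 3.1 holds for $k=2$. The example also relies on some values having many more supports than others within a relation. It remains open whether regular relations, or relations relabeled by arbitrary bijections, can behave in the same way. Finally, Theorem 4.2 does not decide whether a model with fewer than five allowed pairs can be unsatisfiable and hard on a bounded interval of densities.

## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 2.1

Let the language be $\ell$-null-constraining, and put $\gamma=1/(12\ell)$. By the local sparseness of random graphs (Molloy & Salavatipour, 2007), there is an $\alpha>0$ such that w.h.p. every set of $s\le\alpha n$ variables spans at most $(1+\gamma)s$ edges.

For a clause $C$ in a refutation, let $\mu(C)$ be the least size of a set of constraints such that every assignment $V\to D$ satisfying them satisfies $C$. Initial clauses have $\mu\le1$, and $\mu$ is subadditive under resolution. Suppose $1\le\mu(C)\le\alpha n/2$. Let $J$ be a set attaining $\mu(C)$, viewed as a graph with $s\le2|J|$ vertices. Let $W$ be the set of variables mentioned in $C$.

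The graph $J$ contains none of the following:

- a leaf outside $W$;
- a cycle component disjoint from $W$;
- a path, possibly closed, of at least $\ell$ edges whose inner vertices have degree 2 and lie outside $W$.

Indeed, after deleting such a piece, minimality gives an assignment that satisfies the rest of $J$ and falsifies $C$. Changing only variables private to the piece and outside $W$, we could then satisfy all of $J$.

Let $Z$ be the set of vertices of $J$ that lie in $W$ or have degree at least 3. The edges of $J$ split into $\frac12\sum_{v\in Z}\deg_Jv$ paths with ends in $Z$, each of length less than $\ell$. Moreover,
$$\sum_{v\in Z}\deg_Jv\le3\sum_{v\in Z}(\deg_Jv-2)+4|W|=6(|J|-s)+4|W|\le12\gamma|J|+4|W|.$$
Hence $|J|\le|J|/2+2\ell|W|$, that is, $|W|\ge\mu(C)/(4\ell)$.

In particular the empty clause has $\mu>\alpha n/2$. By subadditivity, some clause has $\alpha n/4<\mu\le\alpha n/2$, and hence width $\Omega(n)$. For a formula of bounded width on $O(n)$ variables, a linear width bound implies length $2^{\Omega(n)}$ (Ben-Sasson & Wigderson, 2001). □

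### A.2 Proof of Theorem 3.1, Parts 3 and 4

Let $N=\binom n2$. We may assume $m\ge1$ and $n>4k$.

**High density.** Number the constraints in uniformly random order. Suppose the maximal family has at most $kn$ members. Then there is an index set $J$ with $|J|\le kn$ such that every other constraint uses a port of a constraint indexed by $J$.

Fix $J$ and reveal its constraints. Let $r_v$ be the number of ports that they use at $v$, so $\sum_vr_v\le2kn$. A further constraint on the pair $uv$ uses one of these ports with probability at most $a_{uv}=(r_u+r_v)/q$. The numbers $a_{uv}$ sum to at most $4kN/q$. At least $N/2$ pairs are unused, so their mean over the unused pairs is at most $8k/q$.

The other constraints occupy a uniform set of $m-|J|\ge m/(k+1)$ unused pairs and have independent ports. Maclaurin's inequality says that the expected product of $j$ non-negative numbers sampled without replacement is at most the $j$th power of the population mean. So $J$ has the required property with probability at most
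$$(8k/q)^{m/(k+1)}\le8^{-m}.$$
There are at most $2^m$ choices of $J$. Thus the greedy family refutes the instance except with probability $4^{-m}$. In the exceptional case the cost is at most $2^mn^{O(1)}$, because $\sigma(V)\le m$. This proves parts 3 and 4 at high density.

**Low and middle density.** Fix $m$ with $c=m/n<k+1$. Let $M$ be the largest value of $2^{\sigma(K)}$ over the components $K$ of the final graph $G[B]$, with $M=1$ if $B$ is empty. Since $B$ only grows, the running time is at most $Mn^{O(1)}$.

Call a non-empty set $K\subseteq V$

- *dense* if $e(K)\ge\big(c|K|/n+k/100\big)|K|$;
- *tainted* if $|K\cap B_0|\ge|K|/10$.

Put $K^*=K$ if $|K|\le n/4$, and $K^*=V$ otherwise. Define
$$\Phi_1=\sum_{K\text{ dense}}2^{\sigma(K^*)},\qquad
\Phi_2=\sum_{\substack{K\text{ tainted}\\ G[K]\text{ connected}}}2^{\sigma(K)},\qquad
\Phi_3=2^{\sigma(V)}\,\mathbf 1\{|B_0|\ge n/40\}.$$

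**Lemma A.1.** *Every instance with $m$ constraints has $M\le1+\Phi_1+\Phi_2+\Phi_3$.*

*Proof.* At low density, (3.2) gives $e(K)\ge k|K|$ for every component $K$, so every component is dense.

At middle density, let $K$ be a non-empty union of components of $G[B]$ at any time, with $|K|\le3n/4$. If $K$ is not tainted, then (3.2) gives
$$e(K)\ge0.81k|K|\ge\big(0.75(k+1)+0.01k\big)|K|,$$
so $K$ is dense. If the final $B$ has size at most $n/4$, each of its components is therefore counted in $\Phi_1$ or $\Phi_2$.

Suppose the final $B$ is larger. If $|B_0|\ge n/40$, then $M\le\Phi_3$. Otherwise consider the first time that $|B|>n/4$. Each round adds at most $n/2$ variables, so at that time $|B|\le3n/4$. This set $B$ is not tainted, so it is dense, and $\Phi_1\ge2^{\sigma(V)}\ge M$. □

We estimate the $\Phi_i$ in the binomial model, where each pair carries a constraint independently with probability $p=m/N$. The number $c$ and the rule defining $B_0$ stay fixed. We write $P_p$ and $E_p$ for this model, and note that $(n-1)p=2c$. Since $m$ is a mode of $\mathrm{Bin}(N,p)$, every non-negative random variable $\Phi$ satisfies
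$$E[\Phi]\le(N+1)\,E_p[\Phi].\tag{A.1}$$

The *state* of a pair records whether it carries a constraint and which ports that constraint uses. The states are independent, and they remain so conditional on $T\subseteq G$ for a fixed tree $T$. We use the following case of Finner's (1992) inequality. If the states are independent, and each $f_v\ge0$ depends only on the states of the pairs containing $v$, then
$$E\prod_{v\in K}f_v\le\prod_{v\in K}\big(E f_v^2\big)^{1/2}.\tag{A.2}$$

Let $T$ be a fixed tree, possibly without edges. Let $\tau=\deg_Tv$ and $\Delta=\deg_Gv$. Given $G$, the probability that $\sigma(v)>0$ is at most $\binom\Delta2/q\le2^\Delta/q$. Also $16^{\sigma(v)}\le4^\Delta$, because $\sigma(v)\le\Delta/2$. Hence
$$E_p\big[16^{\sigma(v)}\mathbf 1\{\sigma(v)>0\}\mid T\subseteq G\big]
\le\frac{8^\tau(1+7p)^{n-1}}q\le\frac{8^\tau\mathrm e^{14c}}q\le8^\tau\mathrm e^{-5k}.\tag{A.3}$$

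**Lemma A.2.** *We have $E_p[\Phi_1]\le1$. In the binomial model, a dense set exists with probability $O(1/n)$.*

*Proof.* Let $|K|=s=\alpha n$. Then $e(K)$ is binomial with mean at most $\lambda=c\alpha s$. For $x>0$, the Chernoff bound and the inequality $\ln(1+y)\ge2y/(2+y)$ give
$$P_p\{e(K)\ge\lambda+x\}\le\mathrm e^{x}(1+x/\lambda)^{-(\lambda+x)}\le(1+x/\lambda)^{-x/2}.$$
Take $x=ks/100$, so that $x/\lambda\ge1/(200\alpha)$. By Bernoulli's inequality,
$$P_p\{K\text{ is dense}\}^{1/2}\le\Big(1+\frac1{200\alpha}\Big)^{-ks/400}\le\Big(\frac{80000\,\alpha}k\Big)^s\le(0.08\alpha)^s .$$
There are at most $(\mathrm e/\alpha)^s$ sets of size $s$. So the expected number of dense sets is at most $\sum_{s=1}^n(s/(50n))^s=O(1/n)$.

By (A.3) we have $E_p[16^{\sigma(v)}]\le2$. Since $|K^*|\le4s$, inequality (A.2) gives $E_p[4^{\sigma(K^*)}]\le2^{|K^*|/2}\le4^s$. By the Cauchy–Schwarz inequality,
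$$E_p[\Phi_1]\le\sum_{s=1}^n(\mathrm e/\alpha)^s\,2^s\,(0.08\alpha)^s\le\sum_{s\ge1}(0.16\,\mathrm e)^s\le1.\qquad\square$$

**Lemma A.3.** *We have $E_p[\Phi_2]\le N$ and $E_p[\Phi_3]\le1$.*

*Proof.* Both variables vanish at low density, so assume $c>0.98k$. Put
$$w=(250k)^{10},\qquad f_v=2^{\sigma(v)}w^{\mathbf 1\{v\in B_0\}}.$$
Conditioning on $T\subseteq G$ can only increase degrees. The unconditional mean degree is $2c>1.96k$, so the Chernoff bound gives
$$P_p\{\deg v<1.9k\mid T\subseteq G\}\le\exp\Big(-\frac{(0.06k)^2}{3.92k}\Big)\le\mathrm e^{-k/1100}\le w^{-2},$$
where the last step uses $k\ge10^6$. We distinguish three cases: $v\notin B_0$; $v\in B_0$ with $\sigma(v)=0$; and $\sigma(v)>0$. Together with (A.3), this gives
$$E_p[f_v^2\mid T\subseteq G]\le1+1+w^2\,8^\tau\mathrm e^{-5k}\le3\cdot8^\tau .$$

Let $T$ be a spanning tree on a set $K$ of size $s$. Its degrees sum to $2s-2$, so (A.2) gives
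$$E_p\Big[\prod_{v\in K}f_v\;\Big|\;T\subseteq G\Big]\le3^{s/2}\,8^{s-1}\le14^s .$$
If $K$ is tainted, then $2^{\sigma(K)}\le w^{-s/10}\prod_{v\in K}f_v$. Summing over sets and their spanning trees, and using $np\le3k$, we obtain
$$E_p[\Phi_2]\le\sum_{s=1}^n\binom ns s^{s-2}p^{s-1}w^{-s/10}14^s
\le\frac1p\sum_{s\ge1}\Big(\frac{42\,\mathrm e}{250}\Big)^s\le\frac1p\le N .$$

Finally, $\Phi_3\le w^{-n/40}\prod_{v\in V}f_v$. Without conditioning, (A.2) gives $E_p[\Phi_3]\le w^{-n/40}3^{n/2}\le1$. □

Lemmas A.1–A.3 and (A.1) give $E[M]\le(N+1)(N+3)$. This proves part 4.

For the rest of part 3, let $c\le0.98k$. Containing a dense set is an increasing property, and $\mathrm{Bin}(N,p)\ge m$ with probability at least $1/2$. By Lemma A.2, $G(n,m)$ therefore contains a dense set with probability $O(1/n)$. If it contains none, then $e(X)\le k|X|$ for all $X$, and step 3 finds a solution in the first round. □

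### A.3 Proof of Theorem 3.5

We use standard notions from the algebraic theory of CSPs; see Barto and Kozik (2012). A non-empty subuniverse $C$ of an algebra $\mathbf S$ is *absorbing* if some term operation $f$ takes a value in $C$ whenever all but at most one of its arguments lie in $C$. A subdirect binary relation is *linked* if its bipartite graph of allowed pairs is connected. We rely on three published results.

1. If $\Gamma$ is a finite core whose algebra of idempotent polymorphisms has no Taylor term, then $\mathrm{CSP}(\Gamma)$ is NP-complete (Bulatov, Jeavons, & Krokhin, 2005; see Barto & Kozik, 2012, for this formulation).
2. Let $\mathbf S$ be a finite idempotent algebra with a Taylor term. If it preserves a linked subdirect relation other than $S^2$, then it has a proper absorbing subuniverse (the Absorption Theorem of Barto & Kozik, 2012).
3. For every $g$, every finite-template CSP reduces in polynomial time to its restriction to instances of girth greater than $g$ (Kun, 2013).

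By the third result, we may ignore the requirement that the constraint graph be simple. We may assume $\Gamma=\Gamma^{-1}$. We may also assume that $\Gamma$ is a core. Indeed, a retraction onto the core maps paths to paths and fixes their ends in the core, so the core is again null-constraining, and it is non-trivial.

Suppose, for a contradiction, that the algebra of idempotent polymorphisms has a Taylor term. Let $S$ be a minimal non-empty subuniverse on which the restricted relations are null-constraining, say with parameter $\ell$. From now on all relations are restricted to $S$. Each is subdirect. Each is also linked, because alternating compositions of $R$ and $R^{-1}$ reach $S^2$. By non-triviality, one of them differs from $S^2$. So $S$ has a proper absorbing subuniverse $C$, witnessed by an operation $f$ of some arity $h$.

For $R\in\Gamma$, the set $R(C)$ is again an absorbing subuniverse witnessed by $f$, because $R$ is subdirect and invariant. As long as some $R$ has $R(C)\ne S$, replace $C$ by $R(C)$. This stops after fewer than $\ell$ replacements. We obtain a proper absorbing $C$ with $R(C)=S$ for every $R\in\Gamma$. Since $\Gamma=\Gamma^{-1}$, every element has both a successor and a predecessor in $C$ under every relation.

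We claim that the relations restricted to $C$ are $h\ell$-null-constraining. Take $a,b\in C$ and a sequence of $h\ell$ relations. Along this sequence, choose walks
$$a=a_0,a_1,\dots,a_{h\ell}\qquad\text{and}\qquad b_0,b_1,\dots,b_{h\ell}=b$$
that stay in $C$. For $1\le j\le h$, define a walk $W_j$ from $a$ to $b$ as follows. It follows the first walk up to $a_{(j-1)\ell}$, passes in $\ell$ steps through $S$ to $b_{j\ell}$, and then follows the second walk.

At each position, at most one of $W_1,\dots,W_h$ lies outside $C$. Applying $f$ position by position gives a walk inside $C$, and by idempotence it leads from $a$ to $b$. This proves the claim, which contradicts the minimality of $S$. The first result now gives NP-completeness. □

### A.4 Proof of Theorem 4.2, Part 2

Put $\delta=2^{-d}/(10d)$. For sufficiently large constant $c$, the following holds w.h.p.

> (P) For every $R\in\Gamma$ and all $X,Y\subseteq V$ with $|X|,|Y|\ge\delta n$ and $\max X<\min Y$, some constraint with relation $R$ has its left variable in $X$ and its right variable in $Y$.

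To see this, let $\beta>0$ be the least probability of a relation in $\Gamma$, and reveal the constraints one at a time. For large $n$, each is of the required kind with conditional probability at least $\beta\delta^2/2$. So (P) fails with probability at most $4^n|\Gamma|\,\mathrm e^{-\beta\delta^2m/2}$.

Assume (P). We maintain a list $S_v\subseteq D$ for each variable, represented by the clause $\bigvee_{a\in S_v}v{:}a$. Deleting a value that has no support at a neighbor takes $O(d)$ resolution steps. Enforce arc consistency in this way. If a list becomes empty, we are done. Otherwise some set $W$ of at least $2^{-d}n=10d\delta n$ variables has a common list $S$.

*Case 1: $|S|\le2$.* Any assignment to $W$ gives some value $a$ to at least $10\delta n$ variables. Apply (P) to the lower and upper halves of these variables, with a relation that omits $(a,a)$. This yields a violated constraint. So the list clauses and nogood clauses on $W$ form an unsatisfiable 2-CNF, which has a refutation of length $O(n^2)$.

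*Case 2: $|S|\ge3$.* Fix $R\in\Gamma$. Let $X$ and $Y$ be the lower and upper halves of $W$, each of size at least $3\delta n$. Let $F$ be the bipartite graph of the constraints with relation $R$ from $X$ to $Y$.

The graph $F$ has a component with at least $\delta n$ vertices. Otherwise, collect components until their union first has at least $\delta n$ vertices on one side. The union then has fewer than $2\delta n$ vertices on the other side, and no edge joins it to the rest of that side. This contradicts (P).

Now consider the bipartite graph $Q$ of the pairs of $R$ in $S\times S$. By arc consistency along an edge of $F$, it has no isolated vertex. It has at least six vertices and at most four edges, so it is disconnected. Hence every component of $Q$ misses a value on each side.

Choose a variable $v$ in the large component of $F$, and branch by assuming the unit clause $v{:}a$ for each $a\in S$ in turn. Arc consistency then confines every variable of that component to its side of the component of $Q$ containing $a$. So each branch deletes at least $\delta n$ values.

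We repeat the argument in every branch. There are only $dn$ values in total, so the branching tree has depth at most $d/\delta$ and constant size. A refutation that assumes the unit clause $v{:}a$ yields a derivation of $\overline{v{:}a}$, or of the empty clause, that does not assume it and is no longer. Resolving these clauses with the list clause of $v$ combines the branches. The total length is $O(n^2)$. □
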